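\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.8cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Sharp Threshold for the Inner Iterations of\\ Inexact Boosted DC Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many subgradient steps must be spent on each subproblem of the Difference of Convex Algorithm (DCA), with or without a boosting linesearch, when both DC components are nondifferentiable. Let $G$ be the Lipschitz constant of the subproblems, $\varepsilon$ the criticality tolerance, and $R=G/\varepsilon$. With $m\ge R^2-R/2000$ inner steps, polynomially many outer iterations suffice in every dimension. With $m\le R^2-80R$ inner steps, the optimal worst-case number of outer iterations is $\exp(\Theta(\sqrt{R^2-m}))$, up to a factor that is linear in the initial objective gap. Thus the complexity jumps from polynomial to $\exp(\Omega(\sqrt R))$ within a window of relative width $O(1/R)$. The lower bound holds for general prescribed step sizes, and it is not removed by the nonmonotone linesearch of the boosted algorithm. We also show that adaptive inner solvers that combine the subgradients of the current subproblem have the same threshold $(1+o(1))G^2/\varepsilon^2$.
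\end{abstract}

\section{Introduction}

This paper concerns the minimization of a {\em Difference of Convex} (DC) function $\phi=g-h$ in which {\em neither} component is assumed to be differentiable. Models of this kind arise in clustering, sparse recovery, and location theory. The standard method for them is the DC Algorithm (DCA); see the survey \cite{LP}. At the point $x^k$, it picks $w^k\in\partial h(x^k)$ and minimizes the convex function $g-\ip{w^k}{\cdot}$. The boosted algorithm of \cite{AFV,AV} continues from the minimizer by a linesearch, and the nonmonotone linesearch of \cite{FSS} makes boosting possible for nondifferentiable $g$. Worst-case bounds for DCA and boosted DCA with exactly solved subproblems can be found in \cite{AKT,GT}.

Ferreira, Mordukhovich, Santos, and Souza \cite{FMSS} introduced the {\em Inexact nonmonotone Boosted DC Algorithm} (InmBDCA), which accepts any subproblem solution that passes a relative error test. They proved criticality of accumulation points and polynomial bounds on the number of outer iterations. Their purpose was to justify computational practice, where the inner solver is simply stopped after {\em finitely many steps}, and their experiments check on two examples that such runs pass the test. For nondifferentiable $g$, however, the test may fail at every point except the exact solution; see Example~\ref{ex}. The nontermination of such inner loops is discussed in \cite{ZY}. This leaves the underlying question open: {\em how early can the inner solver be stopped without losing polynomial complexity?}

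If one component has a Lipschitzian gradient, then a single inner subgradient step is enough; see \cite{KW} for smooth $g$ and \cite{DD} for smooth $h$. Polynomial bounds for long inner loops appear, in various settings, in \cite{DG,KL,XQLJY}, and the single-loop method of \cite{HQLY} attains such bounds by carrying auxiliary vectors between iterations. One inner step without boosting is the subgradient method, which converges subsequentially on tame functions \cite{DDKL}, at rates depending on a stratification \cite{CS}. Exponential lower bounds for deterministic methods on general Lipschitzian functions are given in \cite{DY}. None of these results tells us how many inner steps are {\em necessary} when both components are nondifferentiable.

We answer this question for the dimension-free class of problems whose subproblems are $G$-Lipschitzian. For the criticality tolerance $\varepsilon$, the number of inner steps needed for polynomial complexity is
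\[
\frac{G^2}{\varepsilon^2}-\Theta\Big(\frac{G}{\varepsilon}\Big).
\]
Below this {\em threshold}, we obtain upper and lower bounds on the number of outer iterations whose exponents both have the order $\sqrt{G^2/\varepsilon^2-m}$, where $m$ is the number of inner steps. In particular, saving any fixed percentage of the inner work costs $\exp(\Omega(G/\varepsilon))$ outer iterations, with or without boosting. The leading term $G^2/\varepsilon^2$ is the classical cost of finding descent in one convex subproblem \cite{DT,NY}. The second term is an effect of the outer loop: consecutive subproblems constrain each other, and this forces descent on average even when no single subproblem guarantees it.

The proofs use several known tools. The inner step sizes and the basic last-iterate estimate are due to Zamani and Glineur \cite{ZG}. The averaging of subgradient inequalities over time lags follows the idea of Zames--Falb multipliers \cite{ZF}. The hard instances start from the max-type functions of \cite{NY,HLPR} and link them by the dyadic factorization of a triangular matrix, familiar from \cite{DNPR}.

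The paper is organized in the following way. Section~\ref{sec2} collects the facts from convex analysis that we need, and Section~\ref{sec3} specifies the problem class. Section~\ref{sec4} formulates the algorithm and the main theorem. Section~\ref{sec5} studies linearly decreasing inner step sizes. The upper bounds are proved in Section~\ref{sec6} and the lower bounds in Section~\ref{sec7}. Section~\ref{sec8} contains concluding remarks.

\section{Preliminaries from Convex Analysis}\label{sec2}

Let $f\colon\mathbb R^n\to\mathbb R$ be convex, and let $\delta\ge0$. The {\em $\delta$-subdifferential}
\[
\partial_\delta f(x):=\big\{v\in\mathbb R^n\;:\;f(u)\ge f(x)+\ip{v}{u-x}-\delta\ \mbox{ for all }u\in\mathbb R^n\big\}
\]
is nonempty, convex, and compact, and it reduces to $\partial f(x)$ for $\delta=0$; see \cite{HL}. If $f$ is the maximum of finitely many affine functions, then the slope of any piece active at $x$ belongs to $\partial f(x)$, and every subgradient lies in the convex hull of the slopes. We also use the following standard observation.

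\begin{proposition}\label{transport}
Suppose that the set $\partial f(\mathbb R^n)$ has diameter at most $2G$. Then $\partial f(z)\subset\partial_\delta f(x)$ whenever $2G\|z-x\|\le\delta$.
\end{proposition}
\begin{proof}
For $v\in\partial f(z)$ and $v'\in\partial f(x)$, we have $f(x)-f(z)-\ip{v}{x-z}\le\ip{v'-v}{x-z}\le\delta$. Hence $f(u)\ge f(z)+\ip{v}{u-z}\ge f(x)+\ip{v}{u-x}-\delta$ for all $u$.
\end{proof}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Problem Statement and Discussions}\label{sec3}

We consider the problem
\begin{equation}\label{dc}
\min_{x\in\mathbb R^n}\ \phi(x):=g(x)-h(x),
\end{equation}
where $g,h\colon\mathbb R^n\to\mathbb R$ are convex, the dimension $n$ is arbitrary, and a starting point $x^0$ is given. Our {\em standing assumptions} involve two numbers $G,\Delta>0$:
\begin{enumerate}[leftmargin=3.5em]
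\item[(H1)] $\|\xi-w\|\le G$ for all $\xi\in\partial g(\mathbb R^n)$ and $w\in\partial h(\mathbb R^n)$.
\item[(H2)] $\phi(x^0)-\inf\phi\le\Delta$.
\end{enumerate}
Assumption (H1) says that every DCA subproblem has a $G$-Lipschitzian objective. It implies that Proposition~\ref{transport} applies to both $g$ and $h$. It takes the place of the strong convexity imposed in \cite{FMSS}, which we do not assume.

\begin{definition}
Given $\delta,\varepsilon\ge0$, a point $x$ is {\sc $(\delta,\varepsilon)$-critical} for \eqref{dc} if
\[
\operatorname{dist}\big(\partial_\delta g(x),\partial_\delta h(x)\big)\le\varepsilon.
\]
\end{definition}

For $\delta=\varepsilon=0$ this is the usual criticality in DC programming, and for $\varepsilon=0$ it is the approximate criticality appearing in \cite{FMSS}. From now on, $\delta$ and $\varepsilon$ are positive, and
\[
R:=G/\varepsilon .
\]

InmBDCA accepts a point $y$ if some $\xi\in\partial g(y)$ satisfies $\|\xi-w^k\|\le\theta\|y-x^k\|$, where $\theta$ is less than half the modulus of strong convexity. The next example shows why a truncated inner solver needs a separate analysis.

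\begin{example}\label{ex}
Let $g(x)=|x|+x^2/2$, $h(x)=x^2/2$, and $x^k=w^k=1/2$. The solution of the subproblem is $0$. For $y\ne0$ and $\xi\in\partial g(y)$, we have $|\xi-w^k|\ge|y|+1/2>\theta|y-x^k|$. Thus only the exact solution is accepted.
\end{example}

\section{Truncated Boosted DC Algorithm}\label{sec4}

We keep the linesearch of \cite{FMSS,FSS} and replace the error test by a budget of $m\ge1$ subgradient steps.

\medskip\hrule
\begin{algorithm}\label{alg}{\bf Truncated nonmonotone boosted DC algorithm}
\begin{description}
\item[Step 1.] Fix $\rho>0$, $\beta\in(0,1)$, and step sizes $\alpha_{k,i}\ge0$ for $k\ge0$ and $0\le i<m$ such that
\begin{equation}\label{total}
0<\sum_{i<m}\alpha_{k,i}\le\frac{\Delta}{2\varepsilon^2}.
\end{equation}
Set $k:=0$.
\item[Step 2.] Pick $w^k\in\partial h(x^k)$ and set $z_{k,0}:=x^k$. For $i=0,\ldots,m-1$, pick $\xi_{k,i}\in\partial g(z_{k,i})$ and set
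\[
v_{k,i}:=\xi_{k,i}-w^k,\qquad z_{k,i+1}:=z_{k,i}-\alpha_{k,i}v_{k,i}.
\]
\item[Step 3.] Set $y^k:=z_{k,m}$ and $d^k:=y^k-x^k$. Select $\bar\lambda_k\ge0$ and $\nu_k>0$. Let $\lambda_k$ be the first number $\lambda$ among $\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\ldots$ with
\[
\phi(y^k+\lambda d^k)\le\phi(y^k)-\rho\lambda^2\|d^k\|^2+\nu_k.
\]
\item[Step 4.] Set $x^{k+1}:=y^k+\lambda_kd^k$, increase $k$ by one, and return to Step 2.
\end{description}
\end{algorithm}
\hrule\medskip

The linesearch terminates because $\phi$ is continuous and $\nu_k>0$. The numbers $\bar\lambda_k$ and $\nu_k$ may be computed by any deterministic rules from the points $x^j,y^j$ with $j\le k$ and the values of $\phi$ at these points. The choice $\bar\lambda_k=0$ gives the truncated DCA. The upper bound in \eqref{total} only excludes inner loops so long that descent with slope $\varepsilon$ would use up half of the entire gap $\Delta$ in one outer iteration.

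\begin{definition}
The {\sc outer complexity} $N(m)$ is the least $N$ for which some choice of the parameters and rules in Algorithm~{\rm\ref{alg}} has the following property: for every problem satisfying {\rm(H1)} and {\rm(H2)}, in any dimension, and for every choice of subgradients, one of the points $x^0,\ldots,x^N$ is $(\delta,\varepsilon)$-critical.
\end{definition}

The parameters may depend on $m,G,\Delta,\delta$, and $\varepsilon$. Since zero steps are allowed, $N(m)$ is nonincreasing in $m$. Here is the main result of the paper.

\begin{theorem}\label{main}
There are absolute constants $c,C,R_0>0$ such that the following assertions hold whenever $R\ge R_0$ and $0<\delta\le\Delta/R$:
\begin{enumerate}
\item[\bf(i)] If $m\ge R^2-R/2000$, then $N(m)\le CR^4\Delta/\delta$.
\item[\bf(ii)] If $1\le m\le R^2-80R$, then
\[
\exp\big(c\sqrt{R^2-m}\,\big)\le N(m)\le\frac{\Delta}{\delta}\exp\big(C\sqrt{R^2-m}\,\big).
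\]
\end{enumerate}
\end{theorem}

\begin{remark}
All subgradients of $f(u)=G\max_{0\le i\le m}u_i$ have norm at least $G/\sqrt{m+1}$, and yet $m$ subgradient steps from the origin may give no decrease of $f$; see \cite{DT,NY}. Hence descent cannot be guaranteed in an individual subproblem when $m+1<R^2$. Assertion (i) covers about $R/2000$ such values of $m$.
\end{remark}

In the rest of the paper, we assume that $R\ge R_0$ with $R_0$ sufficiently large and that $\delta\le\Delta/R$. We write
\[
p:=m+1.
\]

\section{A Strategy for Choosing the Inner Step Sizes}\label{sec5}

Both upper bounds are attained with the parameters
\begin{equation}\label{steps}
\bar\lambda_k=0,\qquad\alpha_{k,i}=\tau\,\frac{m-i}{p^2},\qquad\tau=\frac{\delta}{KG^2},
\end{equation}
where the integer $K\ge3$ will be chosen later. They satisfy \eqref{total}, and $x^{k+1}=y^k$. For the analysis only, we pick $\xi_{k,m}\in\partial g(y^k)$ and put $v_{k,m}:=\xi_{k,m}-w^k$.

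Consider $K$ consecutive outer iterations starting from a point that is not $(\delta,\varepsilon)$-critical, and number them $k=0,\ldots,K-1$. All their inner points lie within distance $K\tau G/2$ of $x^0$. By Proposition~\ref{transport}, every $v_{k,i}$ belongs to the compact convex set $\partial_\delta g(x^0)-\partial_\delta h(x^0)$, whose distance from the origin exceeds $\varepsilon$. Hence there is a unit vector $e$ with $\ip{v_{k,i}}{e}\ge\varepsilon$ for all $k$ and $i$.

Now replace $g$ by the function $x\mapsto\big(g(\tau\varepsilon x)-\ip{w^0}{\tau\varepsilon x}\big)/(\tau\varepsilon^2)$, do the same with $h$, and divide all points by $\tau\varepsilon$. After this change, we have $\tau=1$, $w^0=0$, the function $g$ is $R$-Lipschitzian, $h$ is $2R$-Lipschitzian, and
\begin{equation}\label{window}
\|v_{k,i}\|\le R,\qquad\ip{v_{k,i}}{e}\ge1\qquad(0\le k<K,\ 0\le i\le m).
\end{equation}
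We call these $K$ iterations a {\em normalized window}. One unit of the normalized objective equals $\tau\varepsilon^2=\delta/(KR^2)$ in the original scale.

Fix one iteration of a normalized window and suppress the index $k$. Put $f:=g-\ip{w}{\cdot}$, and let $l_j(u):=f(z_j)+\ip{v_j}{u-z_j}$ for $0\le j\le m$, so that $l_j\le f$. Define
\[
\theta_j:=\frac{p-j}{p},\qquad P_j:=\frac1p\sum_{i<j}v_i,\qquad\bar v:=P_p,\qquad S:=\frac1p\sum_{j=0}^m\big(f(x)-l_j(x)\big)\ge0.
\]
Averaging the minorants $l_j$ gives us
\begin{equation}\label{minorant}
f(u)\ge f(x)-S+\ip{\bar v}{u-x}\quad\mbox{for all }u.
\end{equation}
The first estimate below is the last-iterate bound of \cite{ZG} with its remainder terms retained. The second one will link two consecutive subproblems.

\begin{lemma}\label{inner}
We have
\begin{equation}\label{descent}
\phi(y)-\phi(x)\le f(y)-f(x)\le-S-\frac12\|\bar v\|^2+\frac1{2p^2}\sum_{i=0}^m\|v_i\|^2.
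\end{equation}
Moreover, let $\zeta\in\partial_\eta f(y)$, let $0\le j\le m$, and let $W_j$ be the average of $P_j,\ldots,P_m$. Then
\begin{equation}\label{link}
\frac12\|P_j\|^2+\theta_j\ip{\zeta}{W_j}\le\phi(x)-\phi(y)+\eta+(1-\theta_j)\frac{R^2}{2p}.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality in \eqref{descent} follows from $w\in\partial h(x)$. Put $\hat z_0:=x$, $F_0:=f(x)$, and
\[
\hat z_{j+1}:=\hat z_j+\frac{z_j-\hat z_j}{p-j},\qquad F_{j+1}:=F_j+\frac{f(z_j)-F_j}{p-j}\qquad(0\le j\le m).
\]
Then $\hat z_p=y$ and $F_p=f(y)$. Since $\alpha_j=\theta_{j+1}/p$, induction shows that $z_j-\hat z_j=-\theta_jP_j$ for $j\le m$. Therefore $\hat z_{j+1}=\hat z_j-P_j/p$, and so $\hat z_j-y=\theta_jW_j$.

The pair $(\hat z_j,F_j)$ is a convex combination of $(x,f(x))$, taken with the weight $\theta_j$, and of the pairs $(z_i,f(z_i))$ with $i<j$. Consequently,
\[
F_j\ge f(\hat z_j)\qquad\mbox{and}\qquad F_j-l_j(\hat z_j)\ge\theta_j\big(f(x)-l_j(x)\big).
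\]
As $l_j(\hat z_j)=f(z_j)+\theta_j\ip{v_j}{P_j}$ and $p-j=p\theta_j$, the second inequality yields
\[
F_{j+1}-F_j+\frac{f(x)-l_j(x)}{p}\le-\frac{\ip{v_j}{P_j}}{p}=\frac{\|P_j\|^2-\|P_{j+1}\|^2}{2}+\frac{\|v_j\|^2}{2p^2}.
\]
The sum of all these inequalities is \eqref{descent}. The sum of the first $j$ of them gives us
\[
F_j-f(x)+\frac12\|P_j\|^2\le(1-\theta_j)\frac{R^2}{2p}.
\]
Combining this with $F_j\ge f(\hat z_j)\ge f(y)-\eta+\theta_j\ip{\zeta}{W_j}$ and $f(x)-f(y)\le\phi(x)-\phi(y)$, we arrive at \eqref{link}.
\end{proof}

We restore the index $k$ as a superscript in $S^k,\bar v^k,P_j^k,W_j^k$, and we denote by $\E$ the average over $k=0,\ldots,K-1$. The next lemma shows that a window with little descent is very constrained when $p$ is close to $R^2$. In particular, the subgradients of $h$ then vary much less than (H1) alone would allow.

\begin{lemma}\label{rigid}
Let $\gamma>0$ satisfy $R^2\le(1+\gamma)p$. If $\phi(x^0)-\phi(x^K)\le\gamma K$ in a normalized window, then
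\[
\E S^k\le\tfrac32\gamma,\qquad\E\|\bar v^k\|^2\le1+3\gamma,\qquad\E\|w^k\|^2\le12\gamma p+4.
\]
\end{lemma}
\begin{proof}
Put $U^k:=R^2-p^{-1}\sum_{i=0}^m\|v_{k,i}\|^2$. Averaging \eqref{descent} gives us
\[
\E\Big[2S^k+\big(\|\bar v^k\|^2-1\big)+\frac{U^k}{p}\Big]\le2\gamma+\frac{R^2}{p}-1\le3\gamma.
\]
The three terms in the brackets are nonnegative by \eqref{window}. This proves the first two estimates and shows that $\E U^k\le3\gamma p$. Averaging $\|v_{k,i}+w^k\|^2\le R^2$ over $i$ yields $\|w^k+\bar v^k\|^2\le U^k+\|\bar v^k\|^2$. Thus $\|w^k\|^2\le2U^k+4\|\bar v^k\|^2$, and the last estimate follows because $p\ge2$.
\end{proof}

\section{Iteration-Complexity Analysis: Upper Bounds}\label{sec6}

We begin with the polynomial regime, where comparing each subproblem with the next one is enough.

\begin{proposition}\label{poly}
Let $\gamma:=1/(1000R)$, let $R^2/(1+\gamma)\le p\le R^2$, and let $K:=\lceil8R\rceil+1$. Then $\phi(x^0)-\phi(x^K)>\gamma K$ in every normalized window.
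\end{proposition}
\begin{proof}
Suppose the contrary, so that Lemma~\ref{rigid} applies. Since $R$ is large, we have $\gamma p\ge1$ and $49\gamma\le1$. Denote by $\E'$ the average over $k=0,\ldots,K-2$. For nonnegative quantities indexed by $k$ or by $k+1$, it is at most twice the average $\E$.

Inequality \eqref{minorant} for iteration $k+1$ tells us that
\[
\zeta^k:=\bar v^{k+1}+w^{k+1}-w^k
\]
is an $S^{k+1}$-subgradient of $g-\ip{w^k}{\cdot}$ at $y^k=x^{k+1}$. Telescoping and using \eqref{window} and Lemma~\ref{rigid}, we get
\begin{equation}\label{zeta}
\E'\ip{\zeta^k}{e}\ge1-\frac{2R}{K-1}\ge\frac34,\qquad Z^2:=\E'\|\zeta^k\|^2\le4(1+3\gamma)+16(12\gamma p+4)\le300\gamma p.
\end{equation}
By \eqref{descent} and \eqref{window}, we have $\phi(x^K)-\phi(x^{K-1})\le\gamma/2$, and hence $\E'[\phi(x^k)-\phi(x^{k+1})]\le2\gamma$. Also $\E'S^{k+1}\le3\gamma$. Furthermore, $\ip{P_j^k}{e}\ge1-\theta_j$ implies that $\|P_j^k\|^2\ge\|P_j^k-e\|^2+1-2\theta_j$. Averaging \eqref{link} with $\zeta=\zeta^k$ and $\eta=S^{k+1}$ therefore yields
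\begin{equation}\label{avlink}
\frac12\E'\|P_j^k-e\|^2+\theta_j\Big(\E'\ip{\zeta^k}{W_j^k}-\frac12\Big)\le6\gamma\qquad(0\le j\le m).
\end{equation}

Choose $j_0\le m$ with $\theta:=\theta_{j_0}\in[48\gamma,49\gamma]$, and put
\[
X:=\max_{j_0\le j\le m}\big(\E'\|P_j^k-e\|^2\big)^{1/2}.
\]
For $j\ge j_0$, convexity gives us $\E'\|W_j^k-e\|^2\le X^2$, and so $\E'\ip{\zeta^k}{W_j^k}\ge3/4-ZX$ by \eqref{zeta}. Thus \eqref{avlink} becomes
\begin{equation}\label{key}
\frac12\E'\|P_j^k-e\|^2+\frac{\theta_j}{4}\le6\gamma+\theta ZX\qquad(j_0\le j\le m).
\end{equation}
Taking $j=j_0$ and using $6\gamma\le\theta/8$, we see that $ZX\ge1/8$. On the other hand, the maximum over $j$ in \eqref{key} gives $X^2\le12\gamma+2\theta ZX$, whence $X\le\sqrt{12\gamma}+98\gamma Z$. Since $\gamma Z^2\le300\gamma^2R^2=3\cdot10^{-4}$, it follows that
\[
ZX\le\sqrt{12\gamma Z^2}+98\gamma Z^2<0.09.
\]
This contradiction completes the proof.
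\end{proof}

For smaller budgets, we have to compare subproblems that are exponentially far apart.

\begin{proposition}\label{expo}
Let $D:=R^2-p\ge R$. There is an integer $K\le\exp(C\sqrt D)$, depending only on $R$ and $p$, such that $\phi(x^0)-\phi(x^K)>K/R$ in every normalized window.
\end{proposition}
\begin{proof}
Suppose that $\phi(x^0)-\phi(x^K)\le K/R$. Lemma~\ref{rigid} applies with $\gamma=D/p\ge1/R$. It shows that $\E S^k$, $\E\|\bar v^k\|^2$, and $\E\|w^k\|^2$ are at most $CD$. The same bound holds for $R^2/p=1+\gamma$.

{\em Aggregating an inner loop.} Put $t:=\sum_i\alpha_{k,i}=m/(2p)\in[1/4,1/2]$ and $V^k:=t^{-1}\sum_i\alpha_{k,i}v_{k,i}$. Then $x^{k+1}=x^k-tV^k$ and $\ip{V^k}{e}\ge1$. Suppress $k$ for a moment, and let $\varrho:=\max_i\|z_i-x\|$. By \eqref{minorant}, we have $\ip{v_i}{x-z_i}\le f(x)-f(z_i)\le S+\|\bar v\|\varrho$. Summing the identities
\[
\|z_{i+1}-x\|^2=\|z_i-x\|^2+2\alpha_i\ip{v_i}{x-z_i}+\alpha_i^2\|v_i\|^2
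\]
and using $\alpha_i\le1/p$, we get $\varrho^2\le S+\|\bar v\|\varrho+R^2/(2p)$. Hence $t^2\|V\|^2\le\varrho^2\le2S+\|\bar v\|^2+R^2/p$. Since $\alpha_i/t\le2/p$, averaging the minorants $l_i$ with the weights $\alpha_i/t$ shows that $V\in\partial_{2S}f(x)$. Together with $f(y)-f(x)\le R^2/(2p)$, this brings us to
\[
V^k+w^k\in\partial_{\eta_k}g(x^{k+1}),\qquad\eta_k:=2S^k+\frac{R^2}{2p}+t\|V^k\|^2,
\]
and
\begin{equation}\label{moments}
\E\big[\eta_k+\|V^k\|^2+\|w^k\|^2\big]\le CD.
\end{equation}

{\em A family of weights.} For an integer $M\ge2$, let $H_M:=\sum_{i=1}^M1/i$. Put $\mu_i:=1/((i+1)H_M)$ for $0\le i<M$ and $\mu_i:=0$ otherwise, and let $\kappa:=\mu*\mu$. Then $\sum_i\kappa_i=1$ and $\kappa_0=H_M^{-2}$. The sequence $(\kappa_i)_{i\ge0}$ is nonincreasing. For $i\le M-1$, this follows from the formula $\kappa_i=2H_{i+1}/((i+2)H_M^2)$. For $i\ge M-1$, it follows from $\kappa_i=\sum_{j<M}\mu_j\mu_{i-j}$, where every term is nonincreasing in $i$.

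Let $\mathcal T$ be the convolution with $\mu$ on $\ell^2(\mathbb Z;\mathbb R^n)$, and let $\mathcal T_\pm:=(\mathcal T\pm\mathcal T^*)/2$. These operators commute. By Parseval's identity,
\begin{equation}\label{skew}
\|\mathcal T_-\|=\sup_{0<\omega\le\pi}\Big|\sum_i\mu_i\sin(i\omega)\Big|\le\frac{1+\pi}{H_M}.
\end{equation}
Indeed, the terms with $i\le1/\omega$ contribute at most $1/H_M$. By summation by parts, the remaining terms contribute at most $\omega/(H_M\sin(\omega/2))\le\pi/H_M$.

{\em Averaging over time lags.} Set $x^k:=x^0$ for $k<0$ and $x^k:=x^K$ for $k>K$, and extend the sequences $V=(V^k)$ and $w=(w^k)$ by zero outside $0\le k<K$. For $0\le k<K$ and $r\ge1$, we have
\begin{align*}
g(x^{k+1})-g(x^{k+1-r})&\le\eta_k-t\sum_{i=0}^{r-1}\ip{V^k+w^k}{V^{k-i}},\\
h(x^{k+r})-h(x^k)&\ge-t\sum_{i=0}^{r-1}\ip{w^k}{V^{k+i}}.
\end{align*}
Subtract the second inequality from the first and sum over $k$. Since $g$ and $h$ change by at most $R^2$ in one outer iteration, the resulting left-hand side differs from $r(\phi(x^K)-\phi(x^0))$ by at most $Cr^2R^2$. Now multiply by $\kappa_{r-1}-\kappa_r\ge0$ and sum over $1\le r<2M$. As $\sum_rr(\kappa_{r-1}-\kappa_r)=1$, we obtain
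\[
\phi(x^K)-\phi(x^0)\le\frac{K\,\E\eta_k}{H_M^2}+CMR^2-tY,\qquad Y:=\ip{V+w}{\mathcal T^2V}-\ip{w}{(\mathcal T^*)^2V}.
\]
Expanding $\mathcal T=\mathcal T_++\mathcal T_-$ gives us
\[
Y=\|\mathcal T_+V\|^2-\|\mathcal T_-V\|^2-4\ip{\mathcal T_-w}{\mathcal T_+V}\ge\frac12\|\mathcal T_+V\|^2-\|\mathcal T_-V\|^2-8\|\mathcal T_-w\|^2.
\]
For $M\le k<K-M$, the vector $(\mathcal T_+V)^k$ is a convex combination of $V^0,\ldots,V^{K-1}$, and so its norm is at least $1$. Using \eqref{moments} and \eqref{skew}, we conclude for $K\ge2M$ that
\[
\frac{\phi(x^0)-\phi(x^K)}{K}\ge\frac18-\frac{CD}{H_M^2}-\frac{CMR^2}{K}.
\]
Take $M:=\lceil\exp(C_1\sqrt D)\rceil$ and $K:=\lceil C_1MR^2\rceil$ with a large absolute constant $C_1$. The right-hand side is then at least $1/16>1/R$, which is a contradiction. Finally, $K\le\exp(C\sqrt D)$ because $D\ge R$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
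In case (i), it suffices to consider $m=\lceil R^2-R/2000\rceil$, for which Proposition~\ref{poly} applies. In case (ii), Proposition~\ref{expo} applies. Use the parameters \eqref{steps} with the corresponding $K$. In the original scale, every group of $K$ iterations starting from a point that is not $(\delta,\varepsilon)$-critical decreases $\phi$ by more than $\delta/(1000R^3)$. By (H2), we get $N(m)\le1000KR^3\Delta/\delta$, which gives both bounds.
\end{proof}

\section{Iteration-Complexity Analysis: Lower Bounds}\label{sec7}

Throughout this section, $m\le R^2-80R$. We construct polyhedral problems on which $\phi$ has a fixed direction of descent at every iterate, while the values $\phi(x^k)$ remain constant.

Put $\varepsilon_1:=(1+2/R)\varepsilon$. Dividing the functions by $\varepsilon_1$ and rescaling the tolerances and parameters accordingly, we may assume that $\varepsilon_1=1$. Then $R-2\le G\le R$, the right-hand side of \eqref{total} is at most $4\Delta/5$, and $1-\delta/\Delta>\varepsilon$. In this section, we write
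\[
D:=G^2-p,\qquad s:=\frac{\sqrt D}{2G}.
\]
These numbers satisfy
\begin{equation}\label{Ds}
D\ge\frac{R^2-m}{2}\ge40G,\qquad0<s\le\frac12,\qquad ps^2\le\frac D4.
\end{equation}

We need three lemmas. The first one certifies noncriticality.

\begin{lemma}\label{noncrit}
Let $e$ be a unit vector. Let $g_0$ and $h$ be maxima of finitely many affine functions, where all slopes of $g_0$ have inner product $1$ with $e$ and all slopes of $h$ are orthogonal to $e$. Put $g:=\max\{g_0,h-\Delta\}$. Then $\phi\ge-\Delta$, and no point $x$ with $g_0(x)=h(x)$ is $(\delta,\varepsilon)$-critical.
\end{lemma}
\begin{proof}
The first claim is clear. At such a point, $g(x-\Delta e)=g(x)-\Delta$, and so $\ip{\xi}{e}\ge1-\delta/\Delta>\varepsilon$ for all $\xi\in\partial_\delta g(x)$. Since $h$ is constant along $e$, we have $\ip{w}{e}=0$ for all $w\in\partial_\delta h(x)$.
\end{proof}

The second lemma is the dyadic factorization that links different subproblems.

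\begin{lemma}\label{tree}
Let $L\ge1$ be an integer, and let $T:=2^{L-1}$. There are unit vectors $q_0,\ldots,q_{T-1}$ with nonnegative inner products and the following property. Fix $l$, and let $\psi_k\in[-1,1]$, $k\ne l$, depend only on the sign of $k-l$ and on $\ip{q_k}{q_l}$. Then some vector $\pi$ satisfies
\[
\|\pi\|\le L,\qquad\ip{\pi}{q_l}=0,\qquad\ip{\pi}{q_k}=\psi_k\quad(k\ne l).
\]
\end{lemma}
\begin{proof}
Take orthonormal vectors $e_I$ indexed by the dyadic subintervals $I$ of $\{0,\ldots,T-1\}$, and put $q_k:=L^{-1/2}\sum_{I\ni k}e_I$. The complement of $\{l\}$ is the disjoint union of the $L-1$ siblings of the dyadic intervals containing $l$. On each such sibling $I$, the number $\psi_k$ has a constant value $\psi_I$. It remains to set $\pi:=\sqrt L\sum_I\psi_Ie_I$, where the sum runs over these siblings.
\end{proof}

The third lemma describes a single subproblem. It prevents descent and, at the same time, gives the displacement a substantial component along one extra coordinate. This is achieved in two different ways, depending on whether or not the step sizes are concentrated in the first half of the inner loop.

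\begin{lemma}\label{block}
Let $\alpha_0,\ldots,\alpha_{m-1}\ge0$ have a positive sum, and let $\Gamma:=p(1+s^2)+1$. There are numbers $r_0\ge\cdots\ge r_m$ in $[-1/2,1/2]$, numbers $\omega_0,\ldots,\omega_m$ in $[-1/3,1/3]$, and vectors $u_0,\ldots,u_m\in\mathbb R^p$ such that the vectors $v_j:=(1,s,\omega_j,u_j)$ satisfy
\begin{equation}\label{gram}
\|v_j\|^2=\Gamma,\qquad\ip{v_i}{v_j}=r_j\quad(j<i),
\end{equation}
and, moreover,
\begin{equation}\label{heads}
\sum_{j<m}\alpha_jr_j=0,\qquad\sum_{j<i}\alpha_j\omega_j\ge\frac1{30}\sum_{j<i}\alpha_j\quad(0\le i\le m).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the $p\times p$ Gram matrix prescribed by \eqref{gram}. The vectors $u_j$ exist as soon as
\[
\mathcal M:=\mathcal G-(1+s^2)\one\one^\top-\omega\omega^\top
\]
is positive semidefinite. Let $J$ consist of the last $\lfloor p/2\rfloor$ indices in $\{0,\ldots,m\}$, let $\chi$ be its indicator vector, and let $A:=\sum_{j\notin J}\alpha_j\big/\sum_{j<m}\alpha_j$.

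Suppose first that $A>3/5$. Put $r_j:=0$ for all $j$. Put $\omega_j:=1/6$ outside $J$ and $\omega_j:=-1/6$ on $J\setminus\{m\}$, and choose $\omega_m\in\{-1/6,-1/3\}$ so that $\omega\perp\one$. In every initial sum of the $\alpha_j$, the indices outside $J$ carry at least the fraction $A$. Thus \eqref{heads} follows from $(2A-1)/6\ge1/30$. The nonzero eigenvalues of $(1+s^2)\one\one^\top+\omega\omega^\top$ are $p(1+s^2)$ and $\|\omega\|^2\le p/9$. Since $\mathcal G=\Gamma I$, we get $\mathcal M\succeq0$.

Suppose now that $A\le3/5$. Put $\omega_j:=1/6$ and $r_j:=(1-A-\chi_j)/2$, so that \eqref{heads} holds. As $\chi_{\min\{i,j\}}=\chi_i\chi_j$, we have
\[
\mathcal M=\operatorname{diag}(\Gamma-r_j)-\Big(1+s^2+\frac1{36}-\frac{1-A}{2}\Big)\one\one^\top-\frac12\chi\chi^\top\succeq pI-\frac56\one\one^\top-\frac12\chi\chi^\top.
\]
With $\vartheta:=|J|/p\le1/2$, the nonzero eigenvalues of $p^{-1}(\frac56\one\one^\top+\frac12\chi\chi^\top)$ are those of
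\[
\begin{pmatrix}5/6&\vartheta\sqrt{5/12}\\ \vartheta\sqrt{5/12}&\vartheta/2\end{pmatrix}.
\]
They are less than $1$ because $\frac16(1-\frac\vartheta2)-\frac5{12}\vartheta^2\ge\frac1{48}$. Hence $\mathcal M\succeq0$ in this case as well.
\end{proof}

The next theorem gives the lower bound in Theorem~\ref{main} and thus completes its proof.

\begin{theorem}\label{lower}
For every choice of the parameters and rules in Algorithm~{\rm\ref{alg}}, there are a polyhedral problem satisfying {\rm(H1)} and {\rm(H2)} and a run of the algorithm such that, for all $k<\exp(c\sqrt{R^2-m})$, the point $x^k$ is not $(\delta,\varepsilon)$-critical and $\phi(x^k)=\phi(x^0)$.
\end{theorem}
\begin{proof}
Let $L:=\lfloor\sqrt D/300\rfloor$ and $T:=2^{L-1}$. For large $R$, it follows from \eqref{Ds} that $T\ge\exp(c\sqrt{R^2-m})$. The indices $k$ and $l$ range over $\{0,\ldots,T-1\}$.

{\em The slopes.} Take $q_k$ from Lemma~\ref{tree}, together with vectors $\pi_l$ of norm at most $L$ such that $\ip{\pi_l}{q_k}$ equals $1$ for $k>l$ and $0$ for $k\le l$. Apply Lemma~\ref{block} to the step sizes of iteration $k$ to get $r_{k,j}$, $\omega_{k,j}$, and $u_{k,j}$. We work in the orthogonal sum of the space from Lemma~\ref{tree}, a separate copy of $\mathbb R^p$ for each $k$, and the span of further orthonormal vectors $e,o_0,\ldots,o_{T-1}$. Define
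\begin{align*}
v_{k,j}&:=e+so_k+\omega_{k,j}q_k+u_{k,j},& b_l&:=\frac2s\,o_l+75\pi_l,\\
a_{l,i}&:=b_l+v_{l,i},&\tilde a_l&:=b_l+e-\frac2s\,o_{l-1}\quad(l\ge1).
\end{align*}
Let $\mathcal A_l$ consist of $a_{l,0},\ldots,a_{l,m}$ and, if $l\ge1$, of $\tilde a_l$. Observe that
\begin{equation}\label{products}
\ip{b_l}{v_{k,j}}=\begin{cases}0,&l>k,\\2,&l=k,\\75\omega_{k,j},&l<k,\end{cases}
\qquad\quad\frac89\le\ip{v_{l,i}}{v_{k,j}}\le\frac{10}9\quad(l\ne k).
\end{equation}

{\em The points and the functions.} Start with $x^0:=0$ and $\Phi_0:=0$. Given $x^k$, define $z_{k,i}$, $y^k$, and $d^k$ as in Algorithm~\ref{alg} with the above vectors $v_{k,i}$. Compute $\bar\lambda_k$ and $\nu_k$ by their rules, taking all values of $\phi$ to be zero. Let $\lambda_k$ be the first trial step with $\rho\lambda^2\|d^k\|^2\le\nu_k$, and put
\[
x^{k+1}:=y^k+\lambda_kd^k,\qquad\Phi_{k+1}:=\Phi_k+\ip{a_{k,m}}{x^{k+1}-x^k}.
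\]
For $a\in\mathcal A_l\cup\{b_l\}$, let $\Lambda_{l,a}(x):=\Phi_l+\ip{a}{x-x^l}$. Finally, set
\[
g_0:=\max_l\max_{a\in\mathcal A_l}\Lambda_{l,a},\qquad h:=\max_l\Lambda_{l,b_l},\qquad g:=\max\{g_0,h-\Delta\}.
\]

{\em The active pieces.} We compare each piece with $\Lambda_k:=\Lambda_{k,a_{k,m}}$, which takes the value $\Phi_k$ at $x^k$ and the value $\Phi_{k+1}$ at $x^{k+1}$. A unit step along $-v_{k,j}$, where $j<m$, decreases $\Lambda_{l,a}-\Lambda_k$ by
\[
\sigma_j:=\ip{a-a_{k,m}}{v_{k,j}}=\ip{a}{v_{k,j}}-2-r_{k,j}.
\]
Relations \eqref{gram}--\eqref{products} give us the following information:
\begin{enumerate}
\item[(a)] If $l>k$, then $\sigma_j\le10/9-3/2<0$ for all $j$.
\item[(b)] If $l<k$, then $\sigma_j\ge75\omega_{k,j}-5/2$, and so $\sum_{j<i}\alpha_{k,j}\sigma_j\ge0$ for all $i\le m$.
\item[(c)] If $l=k$ and $a\in\mathcal A_k$, then $\sigma_j\ge0$ for all $j$. Indeed, for $a=a_{k,i}$ the number $\sigma_j$ equals $0$, $\Gamma-r_{k,i}$, or $r_{k,i}-r_{k,j}$ according as $j<i$, $j=i$, or $j>i$. For $a=\tilde a_k$, it equals $1-r_{k,j}$.
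\item[(d)] If $l=k$ and $a=b_k$, then $\sigma_j=-r_{k,j}$, and so $\sum_{j<m}\alpha_{k,j}\sigma_j=0$.
\end{enumerate}
Consequently, the sequence $k\mapsto\Lambda_{l,a}(x^k)-\Phi_k$ is nondecreasing up to $k=l$, where it vanishes, and nonincreasing afterwards. Hence $g_0(x^k)=h(x^k)=\Phi_k$ and $b_k\in\partial h(x^k)$ for all $k$. By Lemma~\ref{noncrit}, assumption (H2) holds and no $x^k$ is $(\delta,\varepsilon)$-critical.

Now let $k\le T-2$. At $z_{k,i}$, every piece other than $\Lambda_{k,b_k}$ is at most $\Lambda_k$. For $l\le k$, this follows from (b) and (c) by moving from $x^k$ to $z_{k,i}$. For $l>k$, it follows from (a) by moving from $z_{k,i}$ to $x^{k+1}$. The piece $\Lambda_{k,b_k}$ exceeds $\Lambda_k$ at $z_{k,i}$ by $\sum_{j<i}\alpha_{k,j}r_{k,j}\le\Delta$. Thus $g(z_{k,i})=\Lambda_k(z_{k,i})$, and (c) shows that $a_{k,i}\in\partial g(z_{k,i})$. Therefore $w^k=b_k$ and $\xi_{k,i}=a_{k,i}$ are admissible choices in Step~2.

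{\em The linesearch.} On the segment $[x^k,x^{k+1}]$, all pieces are at most $\Lambda_k$, and $\Lambda_{k,b_k}=\Lambda_k$ by (d). Hence $\phi=0$ on this segment, which contains $y^k$. On the ray $x^{k+1}+\mathbb R_+d^k$, the pieces of $h$ with $l\le k$ are at most $\Lambda_k\le g$ by (b) and (d). The pieces of $h$ with $l>k$ are constant on this ray and at most $\Phi_{k+1}$. Since $\ip{\tilde a_{k+1}}{v_{k,j}}=-1$, we also have $g\ge\Lambda_{k+1,\tilde a_{k+1}}\ge\Phi_{k+1}$ there. Thus $\phi\ge0$ on the ray. It follows that Step~3 rejects all trial steps preceding $\lambda_k$ and accepts $\lambda_k$. By induction, the constructed points form a run of the algorithm.

{\em The Lipschitz constant.} It suffices to check (H1) on the slopes. We have $\|b_k-b_l\|^2\le8/s^2+(150L)^2$ and $|\ip{v_{k,i}}{b_k-b_l}|\le27$, and also $\|\tilde a_k-b_l\|^2\le1+20/s^2+(150L)^2$. By \eqref{Ds}, every $a\in\mathcal A_k\cup\{b_k\}$ therefore satisfies
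\[
\|a-b_l\|^2\le\Gamma+54+\frac{20}{s^2}+(150L)^2\le p+\frac D4+55+\frac{80G^2}{D}+\frac D4\le p+D=G^2,
\]
which completes the proof.
\end{proof}

Our last result shows that the leading term of the threshold is not specific to the subgradient method. Consider any deterministic scheme that, in iteration $k$, evaluates $h(x^k)$ and some $w^k\in\partial h(x^k)$, and then evaluates $g$ and a subgradient $\xi_{k,i}$ at $m$ points $z_{k,0},\ldots,z_{k,m-1}$. We call the scheme {\em conic} if these points and $z_{k,m}:=x^{k+1}$ have the form
\[
z_{k,i}=x^k-\sum_{j<i}\alpha_{k,i,j}(\xi_{k,j}-w^k),\qquad\alpha_{k,i,j}\ge0,\qquad\sum_{j<i}\alpha_{k,i,j}\le\frac{\Delta}{2\varepsilon^2}.
\]
The coefficients may depend on everything observed so far. Subject to the bound on their sum, this covers adaptive step sizes, averaging, momentum, and proximal bundle methods restarted at $x^k$, followed by a prescribed boosting step. It does not include a linesearch on $\phi$.

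\begin{theorem}\label{conic}
For every conic scheme, there are a polyhedral problem satisfying {\rm(H1)} and {\rm(H2)} and a run in which no $x^k$ with $k<2^{(R^2-m)/(40R)}$ is $(\delta,\varepsilon)$-critical.
\end{theorem}
\begin{proof}
Let $L:=\lfloor D/(10G)\rfloor$ and $T:=2^{L-1}$. By \eqref{Ds} and $R^2-m\ge80R$, we have $T\ge2^{(R^2-m)/(40R)}$. For $k<T$ and $j\le m$, put $v_{k,j}:=e+sq_k+u_{k,j}$, where $u_{k,0},\ldots,u_{k,m}$ lie in a separate copy of $\mathbb R^p$ and have the Gram matrix $(1+s^2)(pI-\one\one^\top)$. For fixed $k$, the vectors $v_{k,j}$ are then orthogonal with squared norm $p(1+s^2)$. Lemma~\ref{tree} provides vectors $b_l\perp e$ with $\|b_l\|\le5L/(4s)$ such that
\[
\ip{b_l}{v_{k,j}}=-1-s^2\ip{q_l}{q_k}\quad(l>k),\qquad\ip{b_l}{v_{k,j}}=0\quad(l\le k).
\]
Put $a_{l,i}:=b_l+v_{l,i}$ and $g_0(x):=\max_{l,i}\ip{a_{l,i}}{x}$. All products $\ip{a_{l,i}}{v_{k,j}}$ are nonnegative, and they vanish when $(k,j)$ precedes $(l,i)$ lexicographically.

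Run the scheme from $x^0=0$, answering with $w^k=b_k$, $\xi_{k,i}=a_{k,i}$, and zero function values. Then define $h(x):=\max_l\ip{b_l}{x-x^l}$ and $g:=\max\{g_0,h-\Delta\}$. Let us check that the answers were correct. The vector $-z_{k,i}$ is a nonnegative combination of the vectors $v_{k',j}$ with $(k',j)$ preceding $(k,i)$. Hence $g_0(z_{k,i})=0$, and the slope $a_{k,i}$ is active. Furthermore, $\ip{b_l}{x^k-x^l}$ vanishes for $l\le k$ and is nonpositive for $l>k$. Thus $h(x^k)=0$ and $b_k\in\partial h(x^k)$. Finally, $h(z_{k,i})\le\frac54\sum_j\alpha_{k,i,j}\le\Delta$, so that $g=g_0$ at every $z_{k,i}$.

Lemma~\ref{noncrit} gives us (H2) and the noncriticality of $x^0,\ldots,x^{T-1}$. Assumption (H1) holds because both $\|a_{k,i}-b_l\|^2$ and $\|b_k-b_l\|^2$ are at most
\[
p(1+s^2)+\frac52+\frac{25L^2}{4s^2}\le p+\frac D4+\frac52+\frac D4\le G^2.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec8}

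We have shown that the truncated DC algorithm for two nondifferentiable components has polynomial complexity only when its subproblems receive $G^2/\varepsilon^2-O(G/\varepsilon)$ subgradient steps, and that $G^2/\varepsilon^2-cG/\varepsilon$ steps suffice. We have also found the order of the exponent below this threshold. The nonmonotone boosting linesearch does not compensate for the missing steps. Thus the polynomial bounds of \cite{FMSS}, obtained under an error test, have no counterpart in our class for short inner loops.

Several questions remain open. Our hard instances depend on the step sizes and have a large dimension, so they do not settle the case of randomized step sizes or of a fixed dimension. For conic schemes, Theorem~\ref{conic} gives the correct order of the exponent when $m$ is at most a fixed fraction, less than one, of $G^2/\varepsilon^2$, but it is weaker than Theorem~\ref{lower} close to the threshold. Finally, the lower bounds do not apply to methods that carry additional vectors between subproblems, such as that of \cite{HQLY}. It would be useful to know how such methods can best be combined with boosting.

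\end{document}
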